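\documentclass[DIV=12,11pt]{scrartcl}

\usepackage{amsthm,amssymb,amsmath,tikz}

\setkomafont{title}{\normalfont \LARGE \bfseries}
\setkomafont{section}{\normalfont \Large \bfseries \boldmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\fin}{in}
\DeclareMathOperator{\fout}{out}

\title{Rank Aggregation: One Cut Suffices for MCx}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Markov chain algorithms MC1, MC2, MC3 and MC4 are popular heuristics for rank aggregation. Freund and Williamson proved that none of them has a constant approximation guarantee: the first three can be arbitrarily bad on three elements, and MC4 can be off by a factor of $\Omega(n)$ on $n$ elements. We give a simpler proof of these results. For MC4, we balance the stationary flow across a single cut and apply the pigeonhole principle, with no recurrence to unwind. One more cut handles MC1, MC2 and MC3 together. We then show that, for any fixed odd number $m\geq 3$ of input rankings, the worst-case factor of MC4 on strongly connected inputs is exactly $m-1$.
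\end{abstract}

\section{Introduction}

In the \emph{rank aggregation problem}, several rankings of the same elements must be merged into one that disagrees with them as little as possible. The problem comes from social choice theory, and Dwork, Kumar, Naor, and Sivakumar \cite{Dwork} popularized it in computer science as a way to combine search engines. More precisely, there are $m$ rankings of $n$ elements, and an output pays one unit for each input ranking and each pair of elements on which the two disagree.

Dwork et al.\ proposed four algorithms, MC1 through MC4. Each defines a random walk that moves toward better-ranked elements, and sorts the elements by stationary probability. MC4 did particularly well in their experiments and in those of Schalekamp and van Zuylen \cite{SvZ}.

Many competing algorithms have constant approximation guarantees. These include the pivoting algorithms of Ailon, Charikar, and Newman \cite{ACN}, sorting by Borda score \cite{CFR}, and sorting by Copeland score \cite{FKMSV,FW}. Schalekamp and van Zuylen asked what guarantees hold for the Markov chain algorithms, and Freund and Williamson \cite{FW} gave the answer. The factors of MC1, MC2 and MC3 are unbounded already for $n=3$, and the factor of MC4 is $\Omega(n)$, even when the chain is irreducible. Theirs is the only earlier proof we know. For MC1, MC2 and MC3, it computes three transition matrices and treats each in its own lemma. For MC4, it derives the stationary equations for three classes of states, unwinds them by repeated substitution to locate one element in the output, and uses a monotonicity property to locate the others.

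In this paper, we prove the same two theorems by a shorter route. The examples are those of Freund and Williamson, with different parameters; what is new is the analysis. It rests on the standard fact that, in a stationary chain, as much probability enters a set as leaves it. For MC4, we take a set of $3c$ states that is entered along only $c$ arcs, each carrying the same flow $t$, and that the walk leaves with probability at least $\frac12$ in each step. The set then has total probability at most $2ct$, so at least $c$ of its states have probability less than $t$. The $c$ entry points have probability at least $t$. This already gives $c^2$ wrongly ordered pairs, without examining any transition inside the set.

Two other works are related, although we use no result from either. Fischer, Procaccia, and Samorodnitsky \cite{FPS} analyze the stationary distribution of the MC4 walk on a tournament in order to select a single vertex of large degree. Chartier, Kreutzer, Langville, and Pedings \cite{CKLP} observe that the tail of a Markov chain ranking is very sensitive to small changes in a transitive tournament, which is the effect behind the examples.

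Section \ref{sec:notation} defines the problem and the four chains, and Section \ref{sec:prelim} proves the flow identity. The lower bounds are in Section \ref{sec:mc123} for MC1, MC2 and MC3, and in Section \ref{sec:mc4} for MC4. Section \ref{sec:tight}, on which those proofs do not depend, gives matching upper bounds for MC4 and its exact factor for fixed odd $m$. Section \ref{sec:conc} concludes.

\section{Setting and Notation}\label{sec:notation}

We follow the setting of \cite{FW}. The elements are $[n]=\{0,\ldots,n-1\}$, and a ranking lists them from highest to lowest. The Kendall distance $K(\sigma,\pi)$ counts the pairs that $\sigma$ and $\pi$ order differently. On input $\pi_1,\ldots,\pi_m$, the cost of a ranking $\sigma$ is
\[
c_R(\sigma)=\sum_{k=1}^m K(\sigma,\pi_k),
\]
and $OPT$ is the least cost of any ranking. The \emph{factor} of an output $\sigma$ is $c_R(\sigma)/OPT$. All our examples are built from the cyclic shifts
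\[
\tau_s=(s,s+1,\ldots,n-1,0,\ldots,s-1),\qquad\text{for which } K(\tau_0,\tau_s)=s(n-s).
\]

We write $j\succ i$ if a majority of the inputs rank $j$ above $i$. The \emph{majority tournament} has an arc $i\to j$ whenever $j\succ i$. For even $m$, tied pairs are oriented arbitrarily; our examples for MC4 have no tied pairs.

Let $H_k(i)$ consist of $i$ and all elements above $i$ in $\pi_k$. The four chains have state space $[n]$ and take a step from state $i$ as follows.
\begin{itemize}
\item MC1 draws $k$ with probability proportional to $|H_k(i)|$ and moves to a uniform element of $H_k(i)$. Equivalently, it moves to a uniform element of the multiset union of the sets $H_k(i)$.
\item MC2 draws $k$ uniformly and moves to a uniform element of $H_k(i)$.
\item MC3 draws $k$ and $j\in[n]$ uniformly and independently. It moves to $j$ if $j\in H_k(i)$, and otherwise stays at $i$.
\item MC4 draws $j\in[n]$ uniformly. It moves to $j$ if $j\succ i$, and otherwise stays at $i$.
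\end{itemize}
We denote the transition probabilities by $p_{ij}$. As in \cite{FW}, we consider only irreducible chains; for MC4, this means that the majority tournament is strongly connected. There is then a unique distribution $x$ with $x_j=\sum_i x_ip_{ij}$ for all $j$, and its entries are positive. The algorithm sorts the elements by nonincreasing $x_i$. All our bounds hold however ties in $x$ are broken.

\section{Preliminaries}\label{sec:prelim}

For a set $S$ of states, define its probability, inflow and outflow by
\[
x(S)=\sum_{i\in S}x_i,\qquad
\fin(S)=\sum_{i\notin S,\ j\in S}x_ip_{ij},\qquad
\fout(S)=\sum_{i\in S,\ j\notin S}x_ip_{ij}.
\]
The following identity is classical; see, for example, Kelly \cite[Chapter 1]{Kelly}.

\begin{lemma}\label{cutlemma}
For every set $S$ of states, $\fin(S)=\fout(S)$.
\end{lemma}
\begin{proof}
One step from the distribution $x$ changes the probability of $S$ by $\fin(S)-\fout(S)$. Since $x$ is stationary, this change is zero.
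\end{proof}

\section{MC1, MC2 and MC3}\label{sec:mc123}

We use only what these three chains have in common. A step from $i$ draws an input ranking $\pi_k$, each with positive probability. Given this draw, the next state lies in $H_k(i)$, and each element of $H_k(i)$ has probability at least $\frac1n$.

For $n\geq3$ and $m\geq2$, take $m-1$ copies of $\tau_0$ and one copy of $\tau_{n-1}$. The case $n=3$ is the example of \cite[Section 4]{FW}. The chains are irreducible, because $\tau_{n-1}$ leads from every state to $n-1$, and $\tau_0$ leads from $n-1$ to every state.

\begin{theorem}[Freund and Williamson {\cite[Theorem 7]{FW}}]\label{thm:mc123}
On this input, MC1, MC2 and MC3 have factor at least $\frac{m-1}{n-1}$. Hence their factors are unbounded for every fixed $n\geq3$.
\end{theorem}
\begin{proof}
Let $b=n-2$. Both rankings put $0$ above $b$, so $p_{b0}\geq\frac1n$. The state $b$ can be entered only from $n-1$, and only when a copy of $\tau_0$ is drawn, in which case all $n$ states have probability $\frac1n$. Thus $p_{n-1,b}<\frac1n$, and Lemma \ref{cutlemma} gives
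\[
\frac{x_b}{n}\leq\fout(\{b\})=\fin(\{b\})<\frac{x_{n-1}}{n}.
\]
The output therefore puts $n-1$ above $n-2$ and costs at least $m-1$, whereas $c_R(\tau_0)=n-1$.
\end{proof}

\section{MC4}\label{sec:mc4}

For integers $r\geq1$ and $1\leq c\leq n-2$, consider the following $m=2r+1$ rankings, as in \cite[Section 5]{FW}:
\begin{align*}
r\text{ copies of }&\quad(0,1,\ldots,n-1)=\tau_0,\\
r\text{ copies of }&\quad(1,\ldots,n-1,0)=\tau_1,\\
\text{one copy of }&\quad(n-c,\ldots,n-1,0,\ldots,n-c-1)=\tau_{n-c}.
\end{align*}
Let $C=\{n-c,\ldots,n-1\}$. The first $2r$ rankings agree on all pairs of nonzero elements. They split evenly on the pairs containing $0$, which the last ranking decides. So, apart from loops, the chain has exactly the following arcs, each of probability $\frac1n$:
\[
i\to j\quad(1\leq j<i),\qquad\qquad i\to 0\quad(1\leq i<n-c),\qquad\qquad 0\to j\quad(j\in C).
\]
It is irreducible, since it contains the cycle $0\to n-1\to n-2\to\cdots\to1\to0$. Each arc from $0$ to $C$ carries the flow $t=x_0/n>0$, so
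\begin{equation}\label{eq:entry}
x_j\geq x_0p_{0j}=t\qquad\text{for all } j\in C.
\end{equation}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,block/.style={draw,thick,rounded corners,minimum height=9mm}]
\node[circle,draw,thick] (z) at (0,0) {$0$};
\node[block,minimum width=34mm] (a) at (2.9,0) {$1,\ldots,n-3c-1$};
\node[block,minimum width=22mm] (b) at (8.6,0) {$L\setminus C$};
\node[block,minimum width=11mm] (c) at (10.6,0) {$C$};
\draw[dashed,thick] (7.2,-0.75) rectangle (11.45,0.75);
\node at (11.8,0) {$L$};
\draw[->,thick] (7.2,0) -- node[above] {$\geq x(L)/2$} (a.east);
\draw[->,thick,rounded corners] (z.north) -- (0,1.3) -- node[above] {$c$ arcs, each with flow $t$} (10.6,1.3) -- (c.north);
\end{tikzpicture}
\caption{The cut in Lemma \ref{positionlemma}. Only the flows used in the proof are drawn.}
\label{fig:cut}
\end{figure}

\begin{lemma}\label{positionlemma}
If $n\geq6c+2$, then at least $c$ nonzero elements $i$ have $x_i<t$.
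\end{lemma}
\begin{proof}
Let $L=\{n-3c,\ldots,n-1\}$; see Figure \ref{fig:cut}. The only arcs entering $L$ are the $c$ arcs from $0$. Every state of $L$ has arcs to the $n-3c-1\geq n/2$ nonzero states outside $L$. By Lemma \ref{cutlemma},
\[
\tfrac12\,x(L)\leq\fout(L)=\fin(L)=ct.
\]
Hence at most $2c$ of the $3c$ elements of $L$ have $x_i\geq t$.
\end{proof}

\begin{theorem}[Freund and Williamson {\cite[Theorem 9]{FW}}]\label{thm:mc4}
For every $n\geq8$, there is an input on $n$ elements with a strongly connected majority tournament on which MC4 has factor $\Omega(n)$.
\end{theorem}
\begin{proof}
Let $c=\lfloor(n-2)/6\rfloor$. By \eqref{eq:entry}, the $c$ elements given by Lemma \ref{positionlemma} lie outside $C$, and MC4 ranks them below all of $C$. Both $\tau_0$ and $\tau_1$ rank them above all of $C$. So the output $\sigma$ costs at least $2rc^2$, while
\begin{equation}\label{eq:opt}
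OPT\leq c_R(\tau_0)=r(n-1)+c(n-c)\leq(r+c)n.
\end{equation}
Taking $r=c$ gives $c_R(\sigma)/OPT\geq c^2/n=\Omega(n)$.
\end{proof}

\section{Tight bounds for MC4}\label{sec:tight}

The proofs of both lower bounds are now complete. In this section, we determine how the factor of MC4 depends on $m$ as well as on $n$. We first note that the flow identity also recovers the finer information in \cite[Lemma 8]{FW} about which elements fall below $C$.

\begin{lemma}\label{finelemma}
On the input of Section \ref{sec:mc4}, $x_i<t$ whenever $\sqrt{cn}+1<i<n-c$.
\end{lemma}
\begin{proof}
Let $S=\{i,\ldots,n-1\}$. Lemma \ref{cutlemma} gives $\frac{i-1}{n}\,x(S)\leq ct$ for the set $S$, and $ix_i=x(S)-x_i$ for the set $\{i\}$. Hence $x_i\leq cnt/(i^2-1)<t$.
\end{proof}

Next come two upper bounds. The first is \cite[Theorem 11]{FW}, and the second follows from the monotonicity property in \cite[Corollary 2]{FW}. We include full proofs of both.

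\begin{lemma}\label{upperlemma}
Suppose that $n\geq3$ and the majority tournament is strongly connected. Then every ranking has factor at most $n$. If $m$ is odd, then MC4 has factor at most $m-1$.
\end{lemma}
\begin{proof}
Let $\sigma$ be optimal, let $1\leq s<n$, and let $S$ be the set of the top $s$ elements of $\sigma$. By strong connectivity, $v\succ u$ for some $u\in S$ and $v\notin S$. So at least $m/2$ inputs have a top-$s$ set other than $S$. Now $\sigma$ can be turned into $\pi_k$ by $K(\sigma,\pi_k)$ swaps of adjacent elements, and each swap changes the top-$s$ set for only one $s$. Summing over $s$ gives $OPT\geq m(n-1)/2$. No ranking costs more than $mn(n-1)/2$, which proves the first claim.

For the second, let $P_i=\{j:i\succ j\}$. Lemma \ref{cutlemma} for the set $\{i\}$ gives $x_i=x(P_i)/(n-1-|P_i|)$, where the denominator is positive by strong connectivity. If $m$ is odd and all inputs rank $i$ above $j$, then $P_i\supsetneq P_j$, and so $x_i>x_j$. Thus MC4 pays nothing on a unanimous pair. On any other pair it pays at most $m-1$, and $\sigma$ pays at least $1$.
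\end{proof}

\begin{theorem}\label{thm:tight}
For $n\geq8$ and odd $m\geq3$, let $\rho(n,m)$ be the largest factor of MC4 over inputs of $m$ rankings on $n$ elements with a strongly connected majority tournament. Then
\[
\rho(n,m)=\Theta(\min\{m,n\})\qquad\text{and}\qquad\sup_n\rho(n,m)=m-1.
\]
\end{theorem}
\begin{proof}
Lemma \ref{upperlemma} gives the upper bounds. Write $m=2r+1$. With $c=\lfloor(n-2)/6\rfloor\geq n/13$, the proof of Theorem \ref{thm:mc4} gives
\[
\rho(n,m)\geq\frac{2rc^2}{(r+c)n}\geq\frac{c}{n}\min\{r,c\}=\Omega(\min\{m,n\}).
\]
For the supremum, take instead $n=c^3$ with $c\geq2$. By Lemma \ref{finelemma} and \eqref{eq:entry}, MC4 ranks at least $c^3-c^2-c-2$ elements of $\{1,\ldots,n-c-1\}$ below all of $C$. Each of the resulting pairs costs $2r$. The bound \eqref{eq:opt} holds for all values of the parameters, so
\[
\rho(c^3,m)\geq\frac{2rc\,(c^3-c^2-c-2)}{(r+c)\,c^3},
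\]
which tends to $2r=m-1$ as $c\to\infty$.
\end{proof}

\section{Conclusion}\label{sec:conc}

The four algorithms fail for the same reason. The walk can enter the bottom part of a good ranking only through its last elements, and it leaves that part quickly, so the last elements collect more probability than those just above them. One cut is enough to measure this effect. Implementations of MC4 often add a restart probability $\delta$, which lets the walk enter that part anywhere. It would be interesting to know whether cut arguments also determine the factor as a function of $\delta$, a direction suggested in \cite{FW}.

\end{document}
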